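# Minimax Optimal Learning of High-Dimensional Poisson Structural Equation Models via Capped Moments Scoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many observational samples are needed to recover the graph of a Poisson structural equation model with $p$ nodes and bounded indegree $d$. Park and Park (2019) obtained the sufficient sample size $n=\Omega(d^2\log^9p)$ under eigenvalue, incoherence, bounded sample and moments ratio assumptions, and they left the minimax rate open. We show that, for fixed $d$, the minimax sample size is $\Theta(\beta^{-4}\log(p/\delta))$, where $\beta$ bounds the absolute edge weights from below and $\delta$ is the error probability. None of the four assumptions is needed. It suffices that the log-rates are bounded in probability, so the counts may even have infinite means. When second moments are bounded, our Capped Moments Scoring (CMS) algorithm attains this rate with $O(p^2)$ convex regressions. The constant in the rate is exponential in $d$, and we prove that this is unavoidable. Under a design condition weaker than the earlier eigenvalue and incoherence assumptions, the dependence on $d$ becomes polynomial, and $O((d^2\log^2(2d)+\beta^{-4})\log p)$ samples suffice for light-tailed models.

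## 1 Introduction

A directed acyclic graphical (DAG) model describes how each variable of a system is generated from its direct causes. Observational data generally determine the graph only up to Markov equivalence [18], and finding a graph of optimal score is NP-hard [3]. Both difficulties can disappear when the conditional distributions are restricted.

The best understood example is the Gaussian linear model with equal error variances. Its optimal sample size under eigenvalue bounds is found in [7]. Those bounds are removed in [4], which also proves a lower bound of order $\beta^{-4}\log p$. A polynomial time method based on hold-out scores is developed in [16].

Much less is known for multivariate count data. Park and Raskutti [14, 15] showed that Poisson DAG models are identifiable through overdispersion. For the log-linear case, called the Poisson structural equation model (SEM), Park and Park [13] proposed the Moments Ratio Scoring (MRS) algorithm and gave the sample bound $n=\Omega(d^2\log^9p)$. Besides a lower bound on the weights, their theorem has four hypotheses:

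1. eigenvalue bounds for the node-wise regressions;
2. incoherence of the Hessians, including those of misspecified regressions;
3. a logarithmic bound on all observed counts and rates;
4. a gap in the moments ratio.

They note that these hypotheses may be very restrictive, and they pose the minimax rate as an open problem. The lower bound they compare with is $\Omega(d\log p)$, from [9].

Later work has introduced topological layers [21], used a known ordering [12], and treated thinning models [8] and nonlinear canonical parameters [17]. The recent finite-sample theory of [5] covers Poisson SEMs. It concerns global minimizers of a nonconvex program, assumes tail, eigenvalue and gap conditions, and needs $n\gtrsim p^4$. To our knowledge, the bound of [13] remains the best guarantee for Poisson SEMs with $p>n$.

Our objective is to find the minimax rate and to remove the four hypotheses. We use two devices. The first is a bounded score whose mean is exactly a weighted squared prediction error, however heavy the tails are. The second is to test candidate parents in reverse order. The candidate under test is then followed by at most $d$ other regressors, and these cannot cancel its Poisson noise. This takes the place of a condition on the design matrix.

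Several ingredients come from earlier work. Ordering by overdispersion is from [13, 14], and layer-wise recovery appears in [6, 21]. The observation that hold-out scores need accurate fits only at correctly specified nodes is made in [16]. That paper also visits candidates in reverse order, through a linear path calculus that is unavailable here. Passing from prediction error to coefficient error through the unpredictability of one variable is familiar from Ising models [10]. Our analysis of $\ell_1$-regularization with a Lipschitz loss follows [19].

### 1.1 Our Contributions

- For fixed $d$, CMS recovers the graph in polynomial time from $O(\beta^{-4}\log(p/\delta))$ samples. We assume only that the log-rates are bounded in probability and the second moments are bounded (Theorem 3.3).
- A variant that solves $p^{d+1}$ small regressions attains the same rate with no moment assumption (Theorem 3.4).
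- For growing $d$, we give a bound polynomial in $d$ under a condition that covers both the incoherence setting of [13] and restricted eigenvalues (Theorem 3.5).
- Every estimator needs $\Omega(\beta^{-4}\log(p/\delta))$ samples. Without a design condition, every estimator also needs exponentially many samples in $d$ (Theorem 3.6).

Section 2 introduces the model and the capped moments relation. Section 3 presents the algorithm, its computational complexity and its guarantees. Section 4 lists open questions. Proofs are in the appendices.

## 2 Poisson DAG Models

### 2.1 Problem Set-up and Notations

Let $G$ be a DAG on $V=\{1,\dots,p\}$, where $p\ge2$. We write $\mathrm{Pa}(j)$ and $\mathrm{Nd}(j)$ for the parents and the non-descendants of $j$. An *ordering* lists every parent before its children. A Poisson SEM is given by

$$
X_j\mid X_{\mathrm{Nd}(j)}\sim\mathrm{Poisson}(\mu_j),\qquad \mu_j=e^{\eta_j},\qquad \eta_j=\theta_{j0}+\sum_{k\in\mathrm{Pa}(j)}\theta_{jk}X_k. \tag{1}
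$$

Throughout, $|\mathrm{Pa}(j)|\le d$ with $d\ge1$, and $|\theta_{jk}|\ge\beta$ on every edge with $\beta\in(0,1]$. We put $\theta_{jk}=0$ for non-parents. The signs of the weights and the outdegrees are unrestricted.

Define $S_0=\emptyset$ and $S_{m+1}=\{j:\mathrm{Pa}(j)\subseteq S_m\}$. These sets increase to $V$, and each contains the ancestors of its members. The *layer ordering* lists $S_1,S_2\setminus S_1,\dots$ in turn, each by increasing label. Let $S(j)$ be the largest $S_m$ that does not contain $j$. Then $\mathrm{Pa}(j)\subseteq S(j)\subseteq\mathrm{Nd}(j)$.

The error probability is $\delta\in(0,1/2]$. The letters $C,C_0,C_1$ denote sufficiently large universal constants, and $\|\cdot\|_{\max}$ is the largest absolute entry of a matrix.

### 2.2 Poisson SEM and its Identifiability

Fix an integer cap $K\ge2$, and let $\omega(h)=\min\{1,Ke^{-h}\}$. For a proposed log-rate $h$ and a count $y$, define

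$$
\begin{aligned}
\psi(h,y)&=\omega(h)\big[e^h\mathbf 1(y\le K-1)-y\mathbf 1(y\le K)\big],\\
s(h,y)&=\omega(h)^2\big[e^{2h}\mathbf 1(y\le K-2)-2e^hy\mathbf 1(y\le K-1)+y(y-1)\mathbf 1(y\le K)\big].
\end{aligned}
$$

Also let $D(h,\eta)=\omega(h)(e^h-e^\eta)$ and $w_r(\mu)=\mathbb P(\mathrm{Poisson}(\mu)\le K-r)$. The cut-offs are staggered so that, by the Stein–Chen identity [2], capping the response causes no bias.

**Proposition 2.1.** *We have $|\psi|\le K$ and $|s|\le2K^2$, and $\psi$ is nondecreasing and $K$-Lipschitz in $h$. If $Y\sim\mathrm{Poisson}(\mu)$ with $\mu=e^\eta$, then*

$$
\mathbb E\psi(h,Y)=w_1(\mu)D(h,\eta),\qquad \mathbb Es(h,Y)=w_2(\mu)D(h,\eta)^2.
$$

*Hence, for every function $h$ of $X_{\mathrm{Nd}(j)}$,*

$$
\mathcal S_j(h):=\mathbb Es(h,X_j)=\mathbb E\big[\mathbf 1(X_j\le K-2)D(h,\eta_j)^2\big]\ge0, \tag{2}
$$

*with equality exactly when $h=\eta_j$ almost surely.*

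Thus a node outside $S_m$ belongs to the next layer exactly when some function of $X_{S_m}$ has score zero. The separation is measured by

$$
\gamma^*=\min_{m,\,j:\ \mathrm{Pa}(j)\not\subseteq S_m}\ \inf_h\ \mathcal S_j\big(h(X_{S_m})\big),
$$

where $\gamma^*=\infty$ for the empty graph. The next proposition makes identifiability quantitative. Put

$$
\Gamma_j=\{1/K\le\mu_j\le K,\ X_j\le K-2\},\qquad \Gamma_A=\bigcap_{l\in A}\Gamma_l.
$$

**Proposition 2.2.** *Suppose that $\mathbb P(\mu_l\ge a)\ge1/2$ for every $l$, where $a\in[1/K,1]$. Fix an ordering, nodes $j$ and $k$, and a set $A$ of nodes that come after $k$. Let $\Gamma\subseteq\Gamma_{A\cup\{j\}}$ be an event with $\mathbb P(\Gamma^c)\le a/8$ on which*

$$
h-\eta_j=R+u_kX_k+\sum_{l\in A}u_lX_l.
$$

*Here the $u$'s are constants, and $R$ is any function of the variables preceding $k$. Then*

$$
\mathbb P\Big(\Gamma\cap\big\{|h-\eta_j|\ge\tfrac14(5K)^{-|A|}|u_k|\big\}\Big)\ge a/8, \tag{3}
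$$

$$
\mathbb E\big[\mathbf 1_\Gamma D(h,\eta_j)^2\big]\ge(10K)^{-2|A|-3}\min\{1,u_k^2\}. \tag{4}
$$

*In particular, if $\mathbb P(\Gamma_j^c)\le a/8$ for all $j$, then $\gamma^*\ge(10K)^{-3}\beta^2$.*

Only the variables after $k$ affect these bounds. The earlier ones may be arbitrarily many and arbitrarily correlated.

### 2.3 Comparison to the Moments Ratio

The moments ratio assumption of [13] bounds $\mathbb E\,\mathrm{Var}(\mu_j\mid X_S)=\inf_g\mathbb E(\mu_j-g(X_S))^2$ from below when $S$ misses a parent of $j$. If $\mu\le(K-1)/2$, then $w_2(\mu)\ge1/2$ by Markov's inequality, and $|D(h,\log\mu)|\ge|(e^h\wedge K)-\mu|$. Therefore

$$
\gamma^*\ge\frac12\min_{m,\,j:\ \mathrm{Pa}(j)\not\subseteq S_m}\ \inf_g\ \mathbb E\Big[\mathbf 1\big(\mu_j\le\tfrac{K-1}2\big)\big(\mu_j-g(X_{S_m})\big)^2\Big]. \tag{5}
$$

So our score retains the overdispersion carried by moderate rates.

It also applies when the moments ratio is undefined. Consider the chain $1\to2\to3$ with zero intercepts and both weights equal to $\theta>0$. Then

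$$
\mathbb EX_3=\mathbb E\exp\{(e^\theta-1)e^{\theta X_1}\}=\infty,
$$

however small $\theta$ is.

## 3 Algorithm

We are given $2n$ independent samples. The first half is used for fitting and the second for scoring. For a clipping level $L\ge1$, set $Z_k=X_k\wedge L$ and $h_\theta=\theta_0+\sum_{k\in S}\theta_kZ_k$.

Let $\ell(h,y)=\int_0^h\psi(x,y)\,dx$. This loss is convex and $K$-Lipschitz in $h$. When $y<K$ and $e^h\le K$, it equals the Poisson negative log-likelihood up to a term free of $h$. For $j\notin S$, consider

$$
F(\theta)=\widehat{\mathcal L}(\theta)+\lambda\sum_{k\in S}|\theta_k|,\qquad \widehat{\mathcal L}(\theta)=\frac1n\sum_{i=1}^n\ell\big(h_\theta^{(i)},X_j^{(i)}\big). \tag{6}
$$

Let $\widehat\theta^{j,S}$ be a point at which $F$ has a subgradient of sup-norm at most $1/n$, computed as in Section 3.1. Write $\widehat h_{j,S}$ for the fitted function. Its hold-out score is

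$$
\widehat{\mathcal S}(j,S)=\frac1n\sum_{i=n+1}^{2n}s\big(\widehat h_{j,S}^{(i)},X_j^{(i)}\big). \tag{7}
$$

> **Algorithm 1: Capped Moments Scoring (CMS)**
>
> **Input:** the samples and parameters $K,L,\lambda,\gamma,\beta$.
>
> Start with an empty list $S$. Repeat the following until $S=V$.
>
> 1. *Layer search.* Set $J=\{j\notin S:\widehat{\mathcal S}(j,S)\le\gamma/2\}$. Report failure if $J$ is empty.
> 2. *Parent search.* For each $j\in J$, start with $U=S$ and visit the nodes $k$ of $S$ from last to first. At each visit, compute $\widehat\theta^{j,U}$ and delete $k$ from $U$ if $|\widehat\theta^{j,U}_k|\le\beta/2$. The final $U$ is $\widehat{\mathrm{Pa}}(j)$.
> 3. Append $J$ to $S$ by increasing label.
>
> **Output:** the graph $\widehat G$ with parent sets $\widehat{\mathrm{Pa}}(j)$.

The *subset variant* of CMS uses $L=K$ and replaces Steps 1 and 2 as follows. For each $j\notin S$ and each $A\subseteq S$ with $|A|\le d$, it computes $\widehat{\mathcal S}(j,A)$ with every summand of the averages in (6) and (7) multiplied by $\mathbf 1(X_k^{(i)}\le K\text{ for all }k\in A)$. The node $j$ enters $J$ if some $A$ has score at most $\gamma/2$. A smallest such $A$ is $\widehat{\mathrm{Pa}}(j)$.

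### 3.1 Computational Complexity

CMS solves at most $2p^2$ regressions, the same order as MRS. The subset variant solves at most $p^{d+1}$ distinct regressions, each of dimension at most $d+1$.

The gradient of $\widehat{\mathcal L}$ is $M$-Lipschitz with $M=pKL^2$. Run proximal gradient descent from $0$ with step size $1/M$. A step of Euclidean length $x$ lowers $F$ by at least $Mx^2/2$ and ends at a point with a subgradient of norm at most $2Mx$. We stop when $2Mx\le1/n$.

Now $F(0)=0$ and $F\ge-K(1+\log K)$, because $-K\omega(h)\le\psi(h,y)\le e^h$. Hence $O(n^2pK^2L^2\log K)$ steps suffice, each costing $O(np)$ operations. In our theorems $K,L\le n$. The running time of CMS is therefore polynomial in $n$ and $p$, with an exponent that does not depend on $d$.

### 3.2 Theoretical Guarantees

#### 3.2.1 Assumptions

**Assumption 3.1 (Rate Assumption).** There is $a\in[1/K,1]$ such that, for every $j$,

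$$
\mathbb P(\mu_j\ge a)\ge\frac12\qquad\text{and}\qquad\mathbb P(\Gamma_j^c)\le\frac a{24d}.
$$

Let $\mathcal M(d,K,\beta)$ be the class of $p$-node models (1) satisfying this assumption.

The assumption concerns one node and one observation at a time. It holds whenever the log-rates are uniformly bounded in probability. Indeed, suppose that $\mathbb P(|\eta_j|>x)\le f(x)$ for all $j$, where $f(x)\to0$. Choose $a\le1$ with $f(\log(1/a))\le1/2$, and then $x\ge0$ with $f(x)\le a/(48d)$. By Markov's inequality, any $K\ge1+48de^x/a$ works.

In particular, every Poisson SEM belongs to some $\mathcal M(d,K,\beta)$. Some restriction of this kind is necessary, since a node with a vanishing rate produces only zeros.

The second assumption is used only in Theorem 3.5, where it replaces Assumption 3.1. Put

$$
\Omega_j=\{X_k\le L\text{ for all }k\in\mathrm{Pa}(j)\},\qquad \tau=\max_j\mathbb P(\Omega_j^c).
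$$

For a node $j$ and centering constants $c_k\in[0,L]$, let $\widetilde Z=(1,(Z_k-c_k)_{k\in S(j)})$ and

$$
H_j=\mathbb E\big[\mathbf 1_{\Omega_j}\mathbf 1(X_j\le K-1)(\mu_j\wedge K)\,\widetilde Z\widetilde Z^\top\big].
$$

The algorithm does not need to know these constants. Write $T=\{0\}\cup\mathrm{Pa}(j)$.

**Assumption 3.2 (Design Assumption).** There are $\alpha,\kappa\in(0,1]$ and $\sigma\ge1$ with the following property. For each $j$, there are centering constants with $\max_k\mathbb E\widetilde Z_k^2\le\sigma^2$ and a positive semidefinite matrix $Q$ with $\|Q-H_j\|_{\max}\le\alpha^2\kappa/(2000d)$, such that $v^\top Qv\ge\kappa\|v\|_2^2$ whenever

- (i) $v_{T^c}=0$, or
- (ii) $(Qv)_T=0$ and $\|v_T\|_1>(1-\alpha)\|v_{T^c}\|_1$.

The natural choice is $Q=H_j$. The tolerance allows a sample Hessian to be used instead.

Case (i) is the minimum eigenvalue condition of [13]. Their incoherence condition, $\max_{t\notin T}\|Q_{tT}Q_{TT}^{-1}\|_1\le1-\alpha$, makes case (ii) empty, because $(Qv)_T=0$ means $v_T=-Q_{TT}^{-1}Q_{TT^c}v_{T^c}$. Alternatively, the assumption holds with $\alpha=1/2$ if $v^\top H_jv\ge\kappa\|v\|_2^2$ on the cone $\|v_{T^c}\|_1\le2\|v_T\|_1$. This is a restricted eigenvalue condition (see [1, 20]). Nothing is required of the Hessians of misspecified regressions.

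#### 3.2.2 Main Result

For the first two theorems, set

$$
\gamma=(10K)^{-4d-3}\beta^2,\qquad W=d(5K)^d,\qquad \lambda=\frac\gamma{50KW}. \tag{8}
$$

**Theorem 3.3.** *Consider a model in $\mathcal M(d,K,\beta)$ with $\max_j\mathbb EX_j^2\le\sigma^2$, where $\sigma\ge1$. Run CMS with (8) and $L=C_1K\sigma^3\sqrt d/\lambda$. If*

$$
n\ge K^{Cd}\sigma^4\,\frac{\log(p/\delta)}{\beta^4},
$$

*then $\mathbb P(\widehat G=G)\ge1-\delta$.*

**Theorem 3.4.** *Consider any model in $\mathcal M(d,K,\beta)$, and run the subset variant with (8). If $n\ge K^{Cd}\beta^{-4}\log(p/\delta)$, then $\mathbb P(\widehat G=G)\ge1-\delta$.*

**Theorem 3.5.** *Consider a model (1) satisfying Assumption 3.2, and let $0<\gamma\le\gamma^*$. Define*

$$
N=\frac{K^2\sigma^2}{\alpha^2}\left(\frac{d^2L^2}{\alpha^2\kappa^2}+\frac d{\kappa^2\beta^2}+\frac{Kd}{\kappa\gamma}\right)+\frac{K^4}{\gamma^2},\qquad
\lambda=\frac1{432}\min\left\{\frac{\alpha\kappa}{dL},\frac{\kappa\beta}{\sqrt d},\sqrt{\frac{\kappa\gamma}{Kd}}\right\}.
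$$

*If $\tau\le1/(CN)$ and $n\ge CN\log(p/\delta)$, then CMS satisfies $\mathbb P(\widehat G=G)\ge1-\delta$.*

**Theorem 3.6.** *Suppose that an estimator based on $n$ samples recovers the graph with probability at least $1-\delta$ for every model in a given class.*

*(a) If the class consists of the models in $\mathcal M(d,K,\beta)$ with $\max_j\mathbb EX_j^2\le2$, and $K\ge600d$, then*

$$
n\ge\frac1{4\beta^4}\log\frac{\lfloor p/2\rfloor}{8\delta}.
$$

*(b) If the class consists of the models in $\mathcal M(d,K,K^{-2})$ with $\max_j\mathbb EX_j^2\le K^2$, and $K\ge3(200d)^6$ and $p>d$, then*

$$
n\ge\frac18\Big(\frac K3\Big)^{d/3}\log\frac{\lfloor p/(d+1)\rfloor}{8\delta}.
$$

*Both bounds hold even if all edge weights are known to be negative.*

Theorems 3.3, 3.4 and 3.6(a) together give the minimax rate.

**Corollary 3.7.** *Fix $d$ and $K\ge600d$. Uniformly in $p\ge2$, $\beta\in(0,1]$ and $\delta\le1/16$, the minimax sample size for recovering the graph over $\mathcal M(d,K,\beta)$ is*

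$$
\Theta\big(\beta^{-4}\log(p/\delta)\big).
$$

*The same rate holds under any fixed second moment bound $\sigma^2\ge2$, and CMS then attains it.*

Theorem 3.6(b) shows that the factor $K^{Cd}$ is sharp up to the constant in the exponent. Thus a design condition is unnecessary for bounded $d$, but some further condition is needed for a bound polynomial in $d$.

**Light tails and growing indegree.** Suppose that the counts have uniformly exponential tails, and take $L$ to be a large multiple of $\log(2d/\beta)$. Suppose that Assumption 3.2 holds with constant $K,\sigma,\alpha,\kappa$. Suppose also that Assumption 3.1 holds with $a/8$ in place of $a/(24d)$.

Proposition 2.2 permits $\gamma=(10K)^{-3}\beta^2$, and a union bound gives $\tau\le1/(CN)$. Theorem 3.5 then shows that

$$
n\gtrsim\big(d^2\log^2(2d)+\beta^{-4}\big)\log(p/\delta) \tag{9}
$$

suffices, with no gap assumption. The models used for Theorem 3.6(a) satisfy these conditions with universal constants (Appendix E). Hence (9) is optimal whenever $d\log(2d)\lesssim\beta^{-2}$.

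**Comparison to the MRS guarantee.** Theorem 3.5 also applies in the setting of [13], read with two conventions. Their proof omits the intercept, and we count it as part of the support. Their proof treats the variables as bounded when estimating population moments, so we read their gap assumption as a constant lower bound on the right side of (5).

Let $\Lambda=\log\max\{n,p\}$. Suppose that their three sample conditions hold for the layer ordering with probability at least $1/2$. Take $c_k=0$, and let $K=L=\sigma$ be a large multiple of $\Lambda$. Their bounded sample condition gives $(1-\tau)^n\ge1/2$, so $\tau\le1/n$. It also makes their Hessian equal to the empirical version of $H_j$.

If $n\ge CN\log(p/\delta)$, Hoeffding's inequality places all these empirical matrices within the tolerance of Assumption 3.2 with probability above $1/2$. Some realization is therefore a valid $Q$. The sufficient sample sizes compare as

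$$
\text{CMS: }(d^2\Lambda^6+d\beta^{-2}\Lambda^4)\log p,\qquad \text{MRS: }(d^2\Lambda^8+d\beta^{-2}\Lambda^4)\log p.
$$

The factors of $\Lambda$ in our bound arise only because this comparison allows typical counts to grow with $\Lambda$. They are absent from (9).

#### 3.2.3 Poisson SEM with a Star Graph and Other Examples

Consider the star graph of [13], where $X_1$ is Poisson and $X_j\mid X_1\sim\mathrm{Poisson}(e^{\theta X_1})$ for $j\ge2$. For fixed $\theta>0$, a sample violates their bound on the rates once $X_1$ exceeds a multiple of $\log\Lambda$. If $p$ is polynomial in $n$, this event has probability $n^{-o(1)}$. Their bounded sample assumption then fails with probability tending to one.

In contrast, the marginal laws do not depend on $p$ and have finite variances. Theorem 3.3 therefore gives $n=O(\log p)$ for every fixed $\theta\ne0$.

Next, suppose that $|\theta_{j0}|+\sum_k|\theta_{jk}|$ is bounded uniformly in $j$.

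- If the weights are negative, the rates are bounded above, so $\mathbb EX_j^2$ and $\mathbb E|\eta_j|$ are bounded. Theorem 3.3 applies to every graph of bounded indegree, whatever its depth and its hubs.
- If the signs are arbitrary and the indegree and the number of layers are bounded, induction over the layers shows that the log-rates are uniformly bounded in probability. Theorem 3.4 applies. This includes the infinite-mean chain of Section 2.3.

## 4 Future Works

Several questions remain. We do not know whether the rate of Theorem 3.4 can be reached, without moments, in a running time whose exponent is free of $d$. Our two lower bounds treat $\beta$ and $d$ separately, and the exact joint dependence is open. So is the optimal power of $d$ under Assumption 3.2 when $\gamma^*$ is constant. Finally, our tuning uses bounds on the model parameters and conservative constants. Data-driven tuning and a numerical study are left for later work.

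## Appendix A. Proof for Proposition 2.1

The bounds on $|\psi|$ and $|s|$ follow from $\omega(h)\le1$ and $\omega(h)e^h\le K$. The function $\psi$ is continuous in $h$. Its derivative is $e^h\mathbf 1(y\le K-1)$ when $e^h<K$, and $Ke^{-h}y\mathbf 1(y\le K)$ when $e^h>K$. Both lie in $[0,K]$.

The identity $\mathbb E[Yf(Y)]=\mu\,\mathbb Ef(Y+1)$ gives

$$
\mathbb E[Y\mathbf 1(Y\le K)]=\mu w_1,\quad \mathbb E[Y\mathbf 1(Y\le K-1)]=\mu w_2,\quad \mathbb E[Y(Y-1)\mathbf 1(Y\le K)]=\mu^2w_2.
$$

Substitution yields the two expectations. Conditioning on $X_{\mathrm{Nd}(j)}$ yields (2). The equality case follows because $w_2>0$ and $D$ vanishes only at $h=\eta$. ∎

We will also need the following facts about $D$ and $B(h,\eta)=\int_\eta^hD(x,\eta)\,dx\ge0$. All lemmas are proved in Appendix F.

**Lemma A.1.** *Let $\mu=e^\eta$ and $\bar\mu=\mu\wedge K$.*

- *(a) $w_2(\mu)D(h,\eta)^2\le2Kw_1(\mu)B(h,\eta)$.*
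- *(b) $|D(\eta+x,\eta)|\ge\bar\mu\min\{|x|,1\}/e$ and $B(\eta+x,\eta)\ge\bar\mu\min\{x^2,1\}/3$.*
- *(c) $|D(\eta+x,\eta)-\bar\mu x|\le\bar\mu x^2$ for $|x|\le1$.*

## Appendix B. Proof for Proposition 2.2

We may assume $u_k\ne0$. List $\{k\}\cup A$ in order as $k_0=k,k_1,\dots,k_{|A|}$. Choose $i$ to maximize $(5K)^i|u_{k_i}|$, and put $u=|u_{k_i}|$. Then

$$
u\ge(5K)^{-|A|}|u_k|,\qquad K\sum_{i'>i}|u_{k_{i'}}|\le\frac{Ku}{5K-1}\le\frac u4.
$$

Let $U=R+\sum_{i'\le i}u_{k_{i'}}X_{k_{i'}}$, and condition on all variables preceding $k_i$. At most one integer value of $X_{k_i}$ gives $|U|<u/2$.

A Poisson variable with rate at least $a$ is a $\mathrm{Poisson}(a)$ variable plus an independent term. Since $a\le1$, each of its atoms has mass at most $e^{-a}$. Hence

$$
\mathbb P(|U|\ge u/2)\ge\tfrac12(1-e^{-a})\ge a/4.
$$

On $\Gamma$, the terms after $k_i$ contribute at most $u/4$ in absolute value. Removing $\Gamma^c$ costs probability at most $a/8$, and (3) follows.

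On $\Gamma$ we have $\bar\mu_j\ge1/K$. By (3) and Lemma A.1(b), the left side of (4) is at least

$$
\frac1{8K}\cdot\frac1{e^2K^2}\cdot\frac{(5K)^{-2|A|}}{16}\min\{1,u_k^2\}.
$$

This proves (4), since $128e^2<1000$.

For the last claim, suppose that $\mathrm{Pa}(j)\not\subseteq S_m$. Let $k$ be the last parent of $j$ in the layer ordering. All of $S_m$ precedes $k$, so $h(X_{S_m})-\eta_j=R-\theta_{jk}X_k$. Apply (2) and (4) with $A=\emptyset$ and $\Gamma=\Gamma_j$. ∎

## Appendix C. Proof for Theorems 3.3 and 3.4

For $k\in S(j)$, let $U_{jk}$ consist of $\mathrm{Pa}(j)$, the node $k$, and all nodes preceding $k$ in the layer ordering. We call the pairs $(j,S(j))$ and $(j,U_{jk})$ *relevant*. There are at most $p^2$ of them, and they are not random. In particular, we do not need the ordering of $G$ to be unique.

The first lemma reduces graph recovery to properties of the relevant fits.

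**Lemma C.1.** *Let $\gamma\le\gamma^*$ and $n\ge CK^4\gamma^{-2}\log(p/\delta)$. Suppose that the first half of the sample satisfies*

$$
\mathcal S_j(\widehat h_{j,S(j)})\le\gamma/4\quad\text{and}\quad\big|\widehat\theta_k^{j,U_{jk}}-\theta_{jk}\big|<\beta/2\qquad\text{for all }j\in V,\ k\in S(j). \tag{10}
$$

*Then CMS returns $G$ with conditional probability at least $1-\delta/2$.*

Now fix $j$ and $\mathrm{Pa}(j)\subseteq S\subseteq\mathrm{Nd}(j)$. Let $\widetilde Z=(1,(Z_k-c_k)_{k\in S})$, where $c_k\in[0,L]$ and $\max_k\mathbb E\widetilde Z_k^2\le\sigma^2$. The intercept is not penalized, so centering only reparametrizes (6) and leaves the slopes unchanged. We work in these coordinates.

Let $\theta^*$ be the true coefficient vector, so that $\langle\theta^*,\widetilde Z\rangle=\eta_j$ on $\Omega_j$. Define

$$
\widehat u=\widehat\theta^{j,S}-\theta^*,\qquad \mathcal E(u)=\mathbb E\big[\mathbf 1_{\Omega_j}\mathbf 1(X_j\le K-1)B(\eta_j+\langle u,\widetilde Z\rangle,\eta_j)\big].
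$$

The computed fit exactly minimizes $F-\langle g,\cdot\rangle$ for some $g$, and $\|g\|_\infty\le2L/n$ in the centered coordinates. From now on we absorb this linear term into $\widehat{\mathcal L}$ and $F$. Put

$$
t=\log(12p^4/\delta),\qquad \varepsilon=C_0K\big(\sigma\sqrt{t/n}+Lt/n+\sigma\sqrt\tau\big).
$$

**Lemma C.2.** *Fix $r>0$. With probability at least $1-\delta/(2p^2)$,*

$$
\big|\widehat{\mathcal L}(\theta^*+u)-\widehat{\mathcal L}(\theta^*)-\mathcal E(u)\big|\le r\varepsilon\qquad\text{for all }\|u\|_1\le r, \tag{11}
$$

$$
\big\|\nabla\widehat{\mathcal L}(\theta^*+u)-\nabla\mathcal E(u)\big\|_\infty\le\varepsilon\qquad\text{for all }\|u\|_1\le1/L. \tag{12}
$$

*In addition, we always have*

$$
\mathcal S_j(\widehat h_{j,S})\le2K\mathcal E(\widehat u)+2\varepsilon^2. \tag{13}
$$

*If $\ell$ and $s$ are multiplied by $\mathbf 1_{\Omega_j}$, the same statements hold with $\tau$ replaced by $0$.*

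The third lemma bounds the score of a fit without any design condition.

**Lemma C.3.** *Suppose that Assumption 3.1 holds, $L\ge K$, all $c_k=0$, and $18\sigma\varepsilon\le\lambda\le1/(30KW)$. If (11) holds with $r=45\sigma W$, then $\mathcal S_j(\widehat h_{j,S})\le10KW\lambda$. This also holds for the version multiplied by $\mathbf 1_{\Omega_j}$.*

### C.1 Proof for Theorem 3.3

Take $c_k=0$ and $C_1=54C_0$. Markov's inequality gives $\tau\le d\sigma^2/L^2$, so the third term of $\varepsilon$ is at most $\lambda/(54\sigma)$. The other two terms obey the same bound once

$$
n\ge C_1^2K^2\sigma^4\sqrt d\,t/\lambda^2.
$$

By (8), this requirement and that of Lemma C.1 follow from the assumed sample size. Lemmas C.2 and C.3 then show that, with probability at least $1-\delta/2$, every relevant fit has population score at most $\gamma/5$.

*Ordering recovery.* The preceding bound gives the first part of (10). Proposition 2.2 gives $\gamma\le\gamma^*$.

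*Parents recovery.* Consider the fit on $U_{jk}$. Let $A$ be the set of parents of $j$ that come after $k$, and let $\Gamma=\Gamma_{A\cup\{j,k\}}$. Then $\mathbb P(\Gamma^c)\le(d+2)a/(24d)\le a/8$. On $\Gamma$, no variable in $A\cup\{k\}$ is clipped, so

$$
\widehat h_{j,U_{jk}}-\eta_j=R+\widehat u_kX_k+\sum_{l\in A}\widehat u_lX_l,
$$

where $R$ depends only on variables preceding $k$. Holding the fit fixed, (2) and (4) give

$$
(10K)^{-2d-3}\min\{1,\widehat u_k^2\}\le\gamma/5.
$$

Hence $|\widehat u_k|<\beta/2$, which is the second part of (10). Lemma C.1 completes the proof. ∎

### C.2 Proof for Theorem 3.4

Consider the pairs $(j,A)$ with $A\subseteq\mathrm{Nd}(j)$ and $|A|\le d$. By Proposition 2.1, the population score of a fit $h$ is now

$$
\mathbb E\big[\mathbf 1(X_k\le K\text{ for all }k\in A)\,\mathbf 1(X_j\le K-2)\,D(h,\eta_j)^2\big].
$$

If $A=\mathrm{Pa}(j)$, the first indicator is $\mathbf 1_{\Omega_j}$. Lemmas C.2 and C.3 apply with $L=\sigma=K$ and with $\tau$ replaced by $0$. The assumed sample size ensures $18K\varepsilon\le\lambda$. With probability at least $1-\delta/2$, all these scores are therefore at most $\gamma/5$.

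If $A$ misses a parent $k$, take $\Gamma=\Gamma_{A\cup\mathrm{Pa}(j)\cup\{j\}}$. Its complement has probability at most $(2d+1)a/(24d)\le a/8$. On $\Gamma$, both indicators equal one and $h-\eta_j$ is affine in at most $2d$ counts. The coefficient of $X_k$ is $-\theta_{jk}$. By (4), the score is at least $(10K)^{-4d-3}\beta^2=\gamma$, whatever the fit.

There are at most $p^{d+1}$ pairs. By Hoeffding's inequality, with probability at least $1-\delta/2$, all hold-out scores are within $\gamma/4$ of their means. Then $\mathrm{Pa}(j)$ passes the test, and every passing set contains $\mathrm{Pa}(j)$. By induction on $m$, the algorithm finds each layer and its parent sets. ∎

## Appendix D. Proof for Theorem 3.5

Set $r=108d\lambda/(\alpha\kappa)$ and $\bar\varepsilon=\alpha\lambda/16$. The choice of $\lambda$ gives $Lr\le1/4$. Both $K^2\sigma^2/(\alpha\lambda)^2$ and $KL/(\alpha\lambda)$ are at most $432^2N$, so the hypotheses give $\varepsilon\le\bar\varepsilon$. With probability at least $1-\delta/2$, (11) and (12) hold for all relevant pairs.

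Fix one such pair $(j,S)$. Let $H$ and $Q$ be the corresponding principal submatrices of the matrices in Assumption 3.2. They inherit that assumption, because $\mathrm{Pa}(j)\subseteq S$. Also, $r\|Q-H\|_{\max}\le\bar\varepsilon$. Write $\|u\|_Q^2=u^\top Qu$.

**Step 1: a consequence of the design assumption.** Decompose any $u$ as $u'+v$, where $u'_T=Q_{TT}^{-1}(Qu)_T$ and $u'_{T^c}=0$. Then

$$
(Qv)_T=0,\qquad v_{T^c}=u_{T^c},\qquad \|u\|_Q^2=\|u'\|_Q^2+\|v\|_Q^2.
$$

Since $|T|\le2d$, case (i) gives $\|u'\|_1\le\sqrt{2d/\kappa}\,\|u'\|_Q$. By case (ii), $\|v_T\|_1$ is at most either $(1-\alpha)\|v_{T^c}\|_1$ or $\sqrt{2d/\kappa}\,\|v\|_Q$. Hence

$$
\|u_T\|_1\le2\sqrt{d/\kappa}\,\|u\|_Q+(1-\alpha)\|u_{T^c}\|_1.
$$

Multiply by $1+\alpha/2$ and use $(1+\alpha/2)(1-\alpha)\le1-\alpha/2$. This yields

$$
\|u_{T^c}\|_1-\|u_T\|_1\ge\tfrac\alpha2\|u\|_1-3\sqrt{d/\kappa}\,\|u\|_Q. \tag{14}
$$

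**Step 2: ordering recovery.** Let $\|u\|_1\le r$. Then $|\langle u,\widetilde Z\rangle|\le1$, so Lemma A.1(b) gives $u^\top Hu\le3\mathcal E(u)$. Consequently $\|u\|_Q^2\le3\mathcal E(u)+r\bar\varepsilon$, and

$$
3\lambda\sqrt{d/\kappa}\,\|u\|_Q\le\frac{\|u\|_Q^2}6+\frac{27d\lambda^2}{2\kappa}\le\frac{\mathcal E(u)}2+r\bar\varepsilon+\frac{\alpha\lambda r}8.
$$

Moving from $\theta^*$ to $\theta^*+u$ changes the penalty by at least $\lambda(\|u_{T^c}\|_1-\|u_T\|_1)$. Combining this with (11) and (14),

$$
F(\theta^*+u)-F(\theta^*)\ge\frac{\mathcal E(u)}2+\frac{\alpha\lambda}2\|u\|_1-\frac{\alpha\lambda r}4.
$$

The right side is positive when $\|u\|_1=r$. By convexity, $\|\widehat u\|_1\le r$. Taking $u=\widehat u$ then gives

$$
\mathcal E(\widehat u)\le\alpha\lambda r/2=54d\lambda^2/\kappa.
$$

By (13), the score is at most $110Kd\lambda^2/\kappa\le\gamma/4$.

**Step 3: parents recovery.** Optimality gives $\nabla\widehat{\mathcal L}(\theta^*+\widehat u)=-\lambda z$, where $\|z\|_\infty\le1$ and $\langle z_{T^c},\widehat u_{T^c}\rangle=\|\widehat u_{T^c}\|_1$. By Lemma A.1(c),

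$$
\|\nabla\mathcal E(\widehat u)-H\widehat u\|_\infty\le L\,\widehat u^\top H\widehat u\le3L\mathcal E(\widehat u)\le3\alpha\lambda/8.
$$

Together with (12) and $\|(Q-H)\widehat u\|_\infty\le\bar\varepsilon$, this gives

$$
\|Q\widehat u+\lambda z\|_\infty\le\alpha\lambda/2.
$$

Decompose $\widehat u=u'+v$ as in Step 1. First,

$$
\kappa\|u'\|_2^2\le u'^\top Qu'=u'^\top Q\widehat u\le\tfrac32\lambda\sqrt{2d}\,\|u'\|_2.
$$

Second,

$$
0\le v^\top Qv=v^\top Q\widehat u\le\lambda(1+\tfrac\alpha2)\|v_T\|_1-\lambda(1-\tfrac\alpha2)\|v_{T^c}\|_1.
$$

If $\|v_T\|_1\le(1-\alpha)\|v_{T^c}\|_1$, the right side is at most $-\lambda\alpha^2\|v_{T^c}\|_1/2$, which forces $v=0$. Otherwise case (ii) applies and gives $\kappa\|v\|_2^2\le\frac32\lambda\sqrt{2d}\,\|v\|_2$. In both cases,

$$
\|\widehat u\|_2\le3\lambda\sqrt{2d}/\kappa<\beta/2.
$$

Thus (10) holds, and Lemma C.1 completes the proof. ∎

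## Appendix E. Proof for Theorem 3.6

We use a standard reduction to two-point tests. Let $P$ and $P'$ be Poisson SEMs on $q$ nodes with different graphs, and let $\rho=\sum_x\sqrt{P(x)P'(x)}$. Form $M=\lfloor p/q\rfloor$ independent blocks, and choose the law of each block uniformly from $\{P,P'\}$. The remaining nodes are isolated $\mathrm{Poisson}(1)$ variables.

By the Cauchy–Schwarz inequality, the Bayes error for one block is

$$
\tfrac12\sum\min\{P^{\otimes n},P'^{\otimes n}\}\ge\rho^{2n}/4.
$$

The posterior factorizes over the blocks. Hence no estimator recovers the graph with average probability above $\exp(-M\rho^{2n}/4)$. Since $1-\delta\ge e^{-2\delta}$, success requires

$$
n\ge\frac{\log(M/(8\delta))}{2\log(1/\rho)}. \tag{15}
$$

### E.1 Part (a)

Under $P$, let $X\sim\mathrm{Poisson}(e^{-\beta})$ and $Y\mid X\sim\mathrm{Poisson}(e^{-\beta X})$. Let $P'(x,y)=P(y,x)$, which reverses the edge. The intercept of the root cancels the first-order term of the likelihood ratio:

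$$
\log\frac{P(x,y)}{P'(x,y)}=f(y)-f(x),\qquad f(x)=e^{-\beta x}-1+\beta x\in[0,\beta^2x^2/2].
$$

We use the symmetry between $P$ and $P'$ and the inequality $(u-v)\log(u/v)\le\frac{u+v}2\log^2(u/v)$. They give

$$
\mathrm{KL}(P\|P')=\frac12\sum(P-P')\log\frac P{P'}\le\frac12\mathbb E_P(f(Y)-f(X))^2\le\frac{\beta^4}8(\mathbb EX^4+\mathbb EY^4)\le4\beta^4.
$$

The last step holds because all rates are at most one, so the fourth moments are at most $15$. By Jensen's inequality, $2\log(1/\rho)\le\mathrm{KL}(P\|P')$. Now (15) gives the bound.

It remains to check that these models belong to the class. The second moments are at most $2$. Every rate is at least $1/3$ with probability at least $\mathbb P(X\le1)\ge2/e$. By Markov's inequality,

$$
\mathbb P(\Gamma_j^c)\le\frac{\mathbb Ee^X}K+\frac1{K-1}\le\frac7K\le\frac1{72d}.
$$

So Assumption 3.1 holds with $a=1/3$. ∎

These models also meet the conditions behind (9), with $K=600$. Their tails are exponential because the rates are at most one. For Assumption 3.2, let $\varpi$ be the scalar weight in the definition of $H_j$, and take $c_k=\mathbb E[\varpi Z_k]/\mathbb E\varpi=O(1)$. The regressors are independent roots, and $\varpi$ involves only the block of $j$, so $H_j$ is diagonal.

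Each $Z_k$ takes each of the values $0$ and $1$, jointly with $\varpi\ge1/e$, with probability bounded below. The diagonal entries are therefore bounded below. Assumption 3.2 holds with $\alpha=1$ and universal $\kappa,\sigma$.

### E.2 Part (b)

We construct a linear combination of $d$ counts that stays small although its first coefficient is exponentially large.

Put $m=K/3$ and $b=m^{1/6}\ge200d$. Let $U_0=0$, and for $i=1,\dots,d$ define

$$
\mu_i=m\exp(-bU_{i-1}/m),\qquad X_i\mid X_1,\dots,X_{i-1}\sim\mathrm{Poisson}(\mu_i),\qquad U_i=X_i-m+bU_{i-1}.
$$

Then $U_i=\sum_{l\le i}b^{i-l}(X_l-m)$. So this is a Poisson SEM in which the edge $l\to i$ has weight $-b^{i-l}/m$.

Let $\nu=1/(2dm)$. Add a node $Y$ whose log-rates under $P$ and $P'$ are, respectively,

$$
\eta=-\nu\sum_{l=2}^dX_l\qquad\text{and}\qquad \eta'=\eta-\nu b^{1-d}U_d.
$$

The edge $1\to Y$ is absent under $P$ and has weight $-\nu$ under $P'$. In both models, the indegrees are at most $d$ and all edge weights are at most $-K^{-2}$.

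**Step 1: the combination stays small.** With $x=bU_{i-1}/m$, we have

$$
U_i=(X_i-\mu_i)+m(e^{-x}-1+x).
$$

Suppose that $|U_{i-1}|\le b^4$. Then $|x|\le1/b$, so $\mu_i\in[m/2,3m/2]$ and the second term lies in $[0,3b^4/4]$.

The Poisson tail bound $\mathbb P(|X-\mu|>y)\le2\exp\{-y^2/(2\mu+2y/3)\}$ shows that $|X_i-\mu_i|>b^4/4$ has conditional probability at most $2e^{-b^2/64}$. By induction, there is an event $\Xi$, determined by $X_1,\dots,X_d$, with

$$
\mathbb P(\Xi^c)\le2de^{-b^2/64}\le b^{-2d},
$$

on which $|U_i|\le b^4$, $\mu_i\in[m/2,3m/2]$ and $X_i\le2m$ for all $i$. The last inequality in the display uses $b^2/64\ge3db$.

**Step 2: the two laws are close.** On $\Xi$, we have $\eta\in[-1,0]$ and $|\eta'-\eta|\le b^{-d}$. The formula for the affinity of two Poisson laws gives

$$
\rho=\mathbb E\exp\big\{-\tfrac12(e^{\eta/2}-e^{\eta'/2})^2\big\}\ge1-2b^{-2d}.
$$

Thus $\log(1/\rho)\le4b^{-2d}$. Since $b^{2d}=(K/3)^{d/3}$, (15) gives the stated bound.

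**Step 3: both models belong to the class.** On $\Xi$, all rates lie in $[1/8,K]$, the rate of $Y$ is at most $e$, and every $X_i\le K-2$. Hence

$$
\mathbb P(\Gamma_j^c)\le b^{-2d}+\frac e{K-1}\le\frac1{192d},
$$

and Assumption 3.1 holds with $a=1/8$.

To bound the moments, let $z>0$. Since $1-e^{-z}\ge ze^{-z/2}$, for every value of $x$ we have

$$
\begin{aligned}
\log\mathbb E[e^{-zU_i}\mid X_1,\dots,X_{i-1}]&=-me^{-x}(1-e^{-z})+zm(1-x)\\
&\le zm(1-x-e^{-x-z/2})\le mz^2/2.
\end{aligned}
$$

Taking $z=2b/m$ gives $\mathbb E\mu_i^2\le m^2e^{2b^2/m}\le2m^2$. Taking $z=2\nu b^{1-d}$ and using $\eta\le0$ gives $\mathbb Ee^{2\eta'}\le2$, while $\mathbb Ee^{2\eta}\le1$. Since $\mathbb EX_j^2=\mathbb E\mu_j+\mathbb E\mu_j^2$, all second moments are at most $K^2$. ∎

## Appendix F. Proof for Lemmas

### F.1 Proof for Lemma A.1

The derivative $\partial_hD$ equals $e^h$ when $e^h<K$, and $Ke^{\eta-h}$ when $e^h>K$. It lies in $[0,K\vee\mu]$, so

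$$
D(h,\eta)^2=2\int_\eta^hD\,\partial_hD\le2(K\vee\mu)B(h,\eta).
$$

Also, $w_2\le w_1$ and $\mu w_2=\mathbb E[Y\mathbf 1(Y\le K-1)]\le Kw_1$. This proves (a).

Checking the four possible positions of $e^h$ and $\mu$ relative to $K$ shows that

$$
\bar\mu e^{-|h-\eta|}\le\partial_hD(h,\eta)\le\bar\mu e^{|h-\eta|}.
$$

Integrate once and twice. For $0\le x\le1$, we have $1-e^{-x}\ge x/e$, $e^{-x}-1+x\ge x^2/3$ and $e^x-1-x\le x^2$. These give (b) and (c) for $|x|\le1$. Part (b) extends to larger $|x|$ because $|D|$ and $B$ increase away from $\eta$. ∎

### F.2 Proof for Lemma C.1

Condition on the first half of the sample. There are at most $p^2$ pairs $(j,S_m)$ with $j\notin S_m$. For each of them, Hoeffding's inequality gives

$$
\mathbb P\Big(\big|\widehat{\mathcal S}(j,S_m)-\mathcal S_j(\widehat h_{j,S_m})\big|\ge\gamma/4\Big)\le2\exp\Big(-\frac{n\gamma^2}{128K^4}\Big).
$$

With probability at least $1-\delta/2$, none of these deviations occurs. If $\mathrm{Pa}(j)\subseteq S_m$, then $S_m=S(j)$ and the hold-out score is below $\gamma/2$. Otherwise the population score is at least $\gamma^*\ge\gamma$, so the hold-out score exceeds $3\gamma/4$. By induction, CMS produces the layer ordering.

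In the parent search for $j$, the first node $k$ is visited with $U=S(j)=U_{jk}$. Whenever $k$ is visited with $U=U_{jk}$, (10) ensures that it is kept exactly when it is a parent. The resulting set is $U_{jk'}$, where $k'$ is the next node to be visited. After the last visit it is $\mathrm{Pa}(j)$. ∎

### F.3 Proof for Lemma C.2

We first prove a general deviation bound. Let $\varphi(x;X)$ be $M$-Lipschitz in $x$ with $\varphi(0;X)=0$, and put

$$
\Delta=\sup_{\|u\|_1\le r}\Big|\sum_{i=1}^n\Big(\varphi(\langle u,\widetilde Z^{(i)}\rangle;X^{(i)})-\mathbb E\varphi(\langle u,\widetilde Z\rangle;X)\Big)\Big|.
$$

Let $\xi_i$ be independent uniform signs. The symmetrization and contraction inequalities [11, Lemma 6.3 and Theorem 4.12] give, for every convex nondecreasing $\Phi\ge0$,

$$
\mathbb E\Phi(\Delta)\le\mathbb E\Phi\Big(4Mr\Big\|\sum_i\xi_i\widetilde Z^{(i)}\Big\|_\infty\Big).
$$

The vector $\widetilde Z$ has at most $p$ coordinates, each bounded by $L$. For $0<z\le1/L$, we have $\mathbb E\cosh(z\widetilde Z_k)\le e^{z^2\sigma^2}$. Therefore $\mathbb Ee^{z\Delta/(4Mr)}\le2pe^{nz^2\sigma^2}$. Take $z=\min\{1/L,\sqrt{t/(n\sigma^2)}\}$ in Markov's inequality. With probability at least $1-2pe^{-t}$,

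$$
\Delta/n\le8Mr\big(\sigma\sqrt{t/n}+Lt/n\big). \tag{16}
$$

*Proof of (11).* Let $h^*=\langle\theta^*,\widetilde Z\rangle$. Apply (16) to $\varphi=\ell(h^*+x,X_j)-\ell(h^*,X_j)$ with $M=K$. By Proposition 2.1, the part of its expectation on $\Omega_j$ is exactly $\mathcal E(u)$. The remaining part is at most

$$
K\,\mathbb E\big[\mathbf 1_{\Omega_j^c}|\langle u,\widetilde Z\rangle|\big]\le Kr\sigma\sqrt\tau
$$

in absolute value. The absorbed linear term contributes at most $2Lr/n$.

*Proof of (12).* For each coordinate $k$, apply (16) to $\varphi=\widetilde Z_k[\psi(h^*+x,X_j)-\psi(h^*,X_j)]$ with $M=KL$ and radius $1/L$.

The variable $\widetilde Z_k\psi(h^*,X_j)$ is bounded by $KL$ and has variance at most $K^2\sigma^2$. By Bernstein's inequality, its average deviates from its mean by $O(K\sigma\sqrt{t/n}+KLt/n)$, except with probability $2e^{-t}$.

The part of the expected gradient on $\Omega_j$ is $\nabla\mathcal E(u)$. The remainder is at most $K\sigma\sqrt\tau$ in each coordinate, and the linear term adds at most $2L/n$.

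The total failure probability for (11) and (12) is at most $6p^2e^{-t}=\delta/(2p^2)$.

*Proof of (13).* On $\Omega_j$, use Proposition 2.1 and Lemma A.1(a). The complement contributes at most $2K^2\tau\le2\varepsilon^2$.

If $\ell$ and $s$ are multiplied by $\mathbf 1_{\Omega_j}$, the Lipschitz bounds still hold and all contributions from $\Omega_j^c$ vanish. ∎

### F.4 Proof for Lemma C.3

We first bound the true weights. Let $k\in\mathrm{Pa}(j)$, and let $A$ be the set of parents after $k$ in the layer ordering. Apply (3) with $h=0$ and $\Gamma=\Gamma_{A\cup\{j\}}$. Since $|\eta_j|\le\log K$ on $\Gamma$, we obtain

$$
|\theta_{jk}|\le4(5K)^{d-1}\log K\le(5K)^d.
$$

Hence $\|\theta_S^*\|_1\le W$.

The convex set $\mathcal B=\{u:\|u_S\|_1\le5W,\ |u_0|\le40\sigma W\}$ lies in the $\ell_1$-ball of radius $r=45\sigma W$. Also, $r\varepsilon\le\frac52\lambda W$. Moving from $\theta^*$ to $\theta^*+u$ changes the penalty by at least $\lambda(\|u_S\|_1-2W)$. So, for $u\in\mathcal B$,

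$$
F(\theta^*+u)-F(\theta^*)\ge\mathcal E(u)+\lambda\|u_S\|_1-\tfrac92\lambda W. \tag{17}
$$

We show that the right side is positive on the boundary of $\mathcal B$. This is immediate if $\|u_S\|_1=5W$.

Suppose instead that $|u_0|=40\sigma W$. By Markov's inequality, $|\langle u_S,Z_S\rangle|\le20\sigma W$ with probability at least $3/4$. The intersection of this event with $\Gamma_{\mathrm{Pa}(j)\cup\{j\}}$ has probability at least $1/2$. On this intersection, $\Omega_j$ holds, $X_j\le K-1$, $\bar\mu_j\ge1/K$ and $|\langle u,\widetilde Z\rangle|\ge1$. Lemma A.1(b) gives

$$
\mathcal E(u)\ge\frac1{6K}>\frac92\lambda W.
$$

By convexity of $F$, it follows that $\widehat u\in\mathcal B$. Then (17) gives $\mathcal E(\widehat u)\le\frac92\lambda W$. By (13), the score is at most $9KW\lambda+2\varepsilon^2\le10KW\lambda$. The same argument applies to the version multiplied by $\mathbf 1_{\Omega_j}$. ∎
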